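# Heads Cannot Replace Pseudo-Heads: A Square-Root Law for Interleaved Head Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interleaved Head Attention (IHA) gives every token $P$ pseudo-keys per head and normalizes them in one softmax. We ask whether a layer with only $k<P$ pseudo-heads can make up the difference with more heads. We determine its worst-case error exactly. With no limit on heads, head dimension or weights, the error is the largest constant term of a polynomial of degree below $P$ that has coefficients in $[-1,1]$ and is divisible by $(1-z)^k$. This number is positive for every $k<P$ and decays as $e^{-\Theta(k^2/P)}$. When $2k^2<P$ it equals $1$, the error of outputting zero. Hence $\Theta(\sqrt P)$ pseudo-heads are necessary and sufficient for constant accuracy. We also find the cost of this saving. For $C\sqrt{P\log(1/\varepsilon)}\le k\le P/2$, replacing one softmax to accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(P/k)}$ smaller ones. The bounds for unlimited heads come from a determinantal differential equation that every layer with $k$ pseudo-heads satisfies.

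## 1 Introduction

Multi-head attention (MHA) represents each token by one key in each head. Interleaved Head Attention (Duvvuri et al., 2026) replaces it with $P$ pseudo-keys, mixed from the keys of all heads, and does the same for queries and values. The layer therefore has two size parameters: the number of heads $H$ and the number of pseudo-heads $P$. The second is expensive, since attention cost grows as $HP^2$.

Duvvuri et al. separate $P=1$ from $P\ge2$. They measure the benefit of larger $P$ by the heads it saves on tasks that MHA can also solve. This suggests that, beyond $P=2$, the two parameters may be interchangeable. For example, can a layer with 20 pseudo-heads be replaced by one with 5 pseudo-heads and many more heads?

In this work we show that it cannot. Consider the question *"Which of $P$ features holds the largest entry in the context?"* An IHA layer with $H=P$ heads of dimension one answers it with a probability vector. For $P=20$ and a sharp softmax, no layer with 5 pseudo-heads has noticeably smaller worst-case $\ell_1$ error than the zero function. On the other hand, $O(\sqrt P)$ pseudo-heads always suffice for constant accuracy, at every context length and for arbitrarily large scores.

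> **Main Contributions.**
>
> 1. **Exact error.** For all $k<P$ we find the worst-case error of replacing $P$ pseudo-heads by $k$, and an explicit replacement that attains it. Every added pseudo-head gives functions that no number of heads could approximate before (Theorem 1).
> 2. **Square-root law.** The threshold for constant error is $k=\Theta(\sqrt P)$. The lower bound already holds for a scalar target with weights polynomial in $P$, on $P+1$ tokens (Proposition 2, Theorem 3).
> 3. **Head count.** Above the threshold, the replacement costs $(1/\varepsilon)^{\Theta(P/k)}$ softmaxes. At fixed accuracy, polynomially many heads suffice exactly when $k=\Omega(P/\log P)$ (Theorem 4).

## 2 Related Work

Most lower bounds for one attention layer give a finite number of required heads. Amsel et al. (2025) bound the number of low-rank heads needed to imitate a full-rank head. Rajaraman et al. (2026) prove a strict head hierarchy on Boolean inputs, where enough heads compute every function. Obstructions that survive unlimited heads are known for hardmax attention (Kajitsuka and Sato, 2024), for convex mixtures of scalar heads (Raikova, 2026), and for MHA on repeated tokens (Duvvuri et al., 2026). Our obstruction allows full-rank softmax heads with signed outputs, applies at every pseudo-head count, and gives the exact error. The closest precedent for our upper bound is in discrete choice. Chierichetti et al. (2024) show that choices from slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a random utility model on $n$ items. Their lower bound restricts the information available to the predictor. Ours must handle layers that see the whole input and choose entirely new queries, keys and values. Appendix A credits the techniques we use.

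## 3 Background

**Notation.** Inputs are matrices $X\in[-1,1]^{N\times D}$. Following the constructions of Duvvuri et al., we append one-hot positions and write $\hat x_j$ for the $j$-th row of $[X,I]$. The positional part sums to one, so scores and values may contain constant terms. The standard basis vectors are $e_p$, and logarithms are natural. For a function on $\{0,1\}^n$, $\Delta_S$ is the mixed difference in the coordinates of $S$.

### 3.1 Units and Layers

In IHA, each pseudo-query attends jointly to all pseudo-keys of its head. A linear collapse map and an output projection then combine the results. We name the contribution of one pseudo-query.

> **Definition 1 (Units and Layers).** A *$k$-unit* with outputs in $\mathbb R^m$ is a map
> $$g(X)_i=\frac{\sum_{p=1}^k\sum_j \exp(\hat x_i^\top A_p\hat x_j)\,V_p\hat x_j}{\sum_{p=1}^k\sum_j \exp(\hat x_i^\top A_p\hat x_j)},$$
> where $A_p,V_p$ are arbitrary real matrices. The index $j$ runs over $[N]$, or over $[i]$ in the causal case. A *$k$-layer* is a finite sum of $k$-units.

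An IHA layer with $H$ heads and $k$ pseudo-heads is a sum of $Hk$ such units.

Conversely, a sum of $M$ units is an IHA layer with $k$ pseudo-heads and $\max(M,k)$ heads of dimension $k(N+D)$. Let base key $p$ and base value $p$ place $\hat x_j$ in block $p$, and let every head use them as its $p$-th pseudo-key and pseudo-value. Head $h$ keeps one pseudo-query, proportional to $(A_{h,1}^\top\hat x_i,\dots,A_{h,k}^\top\hat x_i)$, and has output projection $[V_{h,1},\dots,V_{h,k}]$.

A unit with fewer than $k$ pseudo-keys is also a $k$-unit: replace one pseudo-key by $s$ copies and subtract $\log s$ from their scores. MHA and Talking-Heads attention (Shazeer et al., 2020) are $1$-layers.

Fix a norm on $\mathbb R^m$. A unit is *normalized* if $\|V_p\hat x_j\|\le1$ for all inputs and all $p,j$. We measure error by
$$\operatorname{err}(F,g)=\sup_X\max_i\|F(X)_i-g(X)_i\|.$$
The zero function has error at most $1$ on every normalized unit.

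### 3.2 The Strongest-Feature Task

> **Definition 2 (Strongest Feature).** For $D=P$ and $\beta>0$, let
> $$\pi^\beta_p(X)=\frac{\sum_j e^{\beta X_{jp}}}{\sum_{q=1}^P\sum_j e^{\beta X_{jq}}},\qquad p\in[P].$$

The vector $\pi^\beta$ is a $P$-unit with values $e_p$, so it is normalized in $\ell_1$. IHA computes it with $H=P$ heads of dimension one. All queries equal $1$, pseudo-key $p$ is $\beta X_{jp}$, and pseudo-value $p$ of head $h$ is $\mathbb 1[p=h]$. Our lower bounds use only the output at the last position.

We use one result from Boolean complexity. Let $\mathrm{NOR}_n(z)=\mathbb 1[z=0]$ on $\{0,1\}^n$.

> **Fact (Buhrman et al., 1999; see de Wolf, 2008, Theorem 1).** There is an absolute constant $\kappa\in(0,1]$ such that, for $0<\varepsilon\le1/3$, every real polynomial within $\varepsilon$ of $\mathrm{NOR}_n$ on $\{0,1\}^n$ has degree at least $\min\{n,\kappa\sqrt{n\log(1/\varepsilon)}\}$.

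The cited statement covers $\varepsilon\ge2^{-n}$. Smaller error forces degree $n$, because the top Fourier coefficient of $\mathrm{NOR}_n$ has magnitude $2^{-n}$.

## 4 Trading Pseudo-Heads for Heads

### 4.1 The Exact Error with Unlimited Heads

For $1\le k<P$, define
$$E(P,k)=\min_{\deg T<k}\Big(|1-T(0)|+\sum_{r=1}^{P-1}|T(r)|\Big).\tag{1}$$
A vector $(a_r)_{0\le r<P}$ is orthogonal to all polynomials of degree below $k$ exactly when $\sum_r a_rz^r$ vanishes to order $k$ at $1$. Duality between $\ell_1$ and $\ell_\infty$ therefore gives
$$E(P,k)=\max\Big\{a_0:\ |a_r|\le1\text{ for all }r,\ \ (1-z)^k\text{ divides }\sum_{r=0}^{P-1}a_rz^r\Big\}.\tag{2}$$
For a $P$-unit $g$ and a nonempty $S\subseteq[P]$, let $g_S$ be the unit that keeps only the pseudo-keys and pseudo-values in $S$.

> **Theorem 1 (Exact Replacement Error).** Let $1\le k<P$.
>
> (a) There are reals $b_1,\dots,b_k$, depending only on $P$ and $k$, such that for all $N,D,m$, every norm, and every normalized $P$-unit $g$,
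> $$\operatorname{err}\Big(\sum_{1\le|S|\le k}b_{|S|}\,g_S,\ g\Big)\le E(P,k).$$
>
> (b) In the $\ell_1$ norm, for every $N\ge P+1$,
> $$\lim_{\beta\to\infty}\ \inf_{k\text{-layers }F}\operatorname{err}(F,\pi^\beta)=E(P,k).$$

**Proof sketch.** **Why small softmaxes suffice.** A softmax is the expected outcome of a race between its pseudo-keys. The pseudo-key with $r$ others ahead of it wins $\binom{P-1-r}{s-1}$ of the races on subsets of size $s$. Signed combinations of these races can give it weight $T(r)$, for any polynomial $T$ of degree below $k$.

**Why nothing does better.** Once the query is fixed, a $k$-unit scores every token along the same $k$ directions. As a result, all $(k+1)$-minors of the matrix of partial derivatives $(\partial/\partial X_{jl})$ annihilate it. This constraint is linear, so it survives adding heads. We place a small signal on the diagonal of $X$ and larger noise elsewhere. After averaging over the noise, the layer has negligible interaction among any $k+1$ signal entries. Ramsey's theorem then extracts a polynomial $T$ as in (1). Full proofs are in Appendices B.1 and B.2.

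The extremal problem (2) is classical, and its order of growth is due to Borwein, Erdélyi and Kós (1999, 2013). We record what we need, with proofs in Appendix B.3.

> **Proposition 2 (Size of the Error).** There is an absolute constant $C$ such that, for $1\le k<P$:
>
> (a) $E(P,k)=1$ if $2k^2<P$;
>
> (b) $e^{-Ck^2/P}\le E(P,k)\le2^{-\lfloor k^2/(49P)\rfloor}$;
>
> (c) $E(P,P-1)=1\big/\binom{P-1}{\lfloor (P-1)/2\rfloor}$.

**Example ($P=20$, $k=5$).** The polynomial
$$\prod_{i=1}^5(1-z^i)=1-z-z^2+z^5+z^6+z^7-z^8-z^9-z^{10}+z^{13}+z^{14}-z^{15}$$
is feasible in (2). Hence $E(20,5)=1$, which is the claim made in the introduction.

### 4.2 A Scalar Target with Moderate Weights

Theorem 1(b) uses a vector output and a limit in $\beta$. The square-root threshold needs neither.

> **Theorem 3 (Moderate Weights).** Let $P>21k^2$, $N\ge P+1$ and $\beta\ge128\,kP\log(128NP)$. Then every scalar $k$-layer $F$ has $\operatorname{err}(F,\pi^\beta_P)>1/3$.

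**Proof sketch.** Switch on each of $P-1$ competing features independently with probability $s$. The mean of the target is close to $(1-s)^{P-1}$. The determinantal equations keep the mean of $F$ close to a polynomial of degree $k$ in $s$. A bounded polynomial of that degree cannot fall so quickly. Appendix B.4 gives the proof.

### 4.3 How Many Heads Are Needed

Let $M(P,k,\varepsilon)$ be the least $M$ such that every normalized $P$-unit, in any dimensions and any norm, is within error $\varepsilon$ of a sum of $M$ $k$-units. By Section 3.1, the corresponding number of IHA heads lies between $M/k$ and $\max(M,k)$.

> **Theorem 4 (Head Count).** There are absolute constants $c,C>0$ such that the following holds for $P\ge3$, $1\le k\le P/2$ and $0<\varepsilon\le1/3$.
>
> (a) If $k\le c\sqrt{P\log(1/\varepsilon)}$, then $M(P,k,\varepsilon)=\infty$.
>
> (b) If $k\ge C\sqrt{P\log(1/\varepsilon)}$, then
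> $$(1/\varepsilon)^{cP/k}\le M(P,k,\varepsilon)\le(1/\varepsilon)^{CP/k}.$$
>
> Both lower bounds hold for the scalar family $\{\pi_P^\beta\}_{\beta>0}$ with $N=2$. They remain true if the approximating units use arbitrary fixed masks and position-dependent matrices $A_p$, which includes interleaved rotary encodings.

**Proof sketch.** **Why this many suffice.** Merge the pseudo-keys into groups, apply Theorem 1(a) to the groups, and keep a random sample of the terms.

**Why this many are needed.** The sharp target is unchanged when each feature is rescaled separately. Under a suitable rescaling, the $k$ directions read by a unit converge to $k$ coordinate axes. The limit gives a polynomial for NOR whose monomials are covered by $M$ sets of size $k$. If $M$ is small, a random restriction makes its degree too low. Appendix B.5 gives the proof.

## 5 Conclusion

The number of pseudo-heads limits what an IHA layer can approximate, however many heads it has. The worst-case loss from using $k$ in place of $P$ is exactly $E(P,k)$, and a fixed signed combination of the original unit's smaller softmaxes attains it. At constant accuracy, $P$ can be cut to order $\sqrt P$ with unlimited heads, and to order $P/\log P$ with polynomially many.

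**Limitations.** Our results concern uniform error for one attention layer. They do not give lower bounds for networks with MLPs or further layers, and they do not address training. Rotary encodings are covered only by the lower bounds of Theorem 4. We do not determine the constants in its exponents.

# Appendix

## A Extended Related Work

**Attention.** The separation of Duvvuri et al. uses the linearity of MHA on repeated tokens. That property already fails with two pseudo-heads, so it does not distinguish higher levels. Usami et al. (2026) study the opposite conversion to ours, fusing separately normalized heads into one softmax over a fixed cache.

**Approximate inclusion–exclusion.** Theorem 1(a) applies the method of Linial and Nisan (1990) and Kahn et al. (1996) to softmax. Related constructions appear for random utility models (Chierichetti et al., 2024) and max pooling (Matoba et al., 2022). Square interpolation nodes appear in Špalek (2008). The exponent in Theorem 4 has the form of the degree–weight trade-off for OR found by Huang and Viola (2019). Our lower bound counts units and allows arbitrary weights. The sampling step follows Bruck and Smolensky (1992).

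**Annihilating operators.** The operator $\Omega_S$ below is Cayley's $\Omega$-process. The principle that a polynomial vanishing on the available directions obstructs approximation comes from ridge function theory (Lin and Pinkus, 1993). Isolating the diagonal term of a minor is an analytic form of a standard Gröbner degeneration (Sturmfels, 1990). Using Ramsey's theorem to make a function depend only on order goes back to Yao (1981).

## B Proofs

### B.1 Proof of Theorem 1(a)

Fix $X$ and a position $i$. Put
$$Z_p=\sum_j e^{\hat x_i^\top A_p\hat x_j},\qquad u_p=Z_p^{-1}\sum_j e^{\hat x_i^\top A_p\hat x_j}V_p\hat x_j .$$
Then $\|u_p\|\le1$ and $g_S=\sum_{p\in S}Z_pu_p\big/\sum_{p\in S}Z_p$.

Start independent exponential clocks with rates $Z_p$, and let $p_0,\dots,p_{P-1}$ be the order in which they ring. The first element of $S$ to ring is $p$ with probability $Z_p/\sum_{q\in S}Z_q$. Hence $g_S=\mathbb E\,u_{\mathrm{first}(S)}$ and $g=\mathbb E\,u_{p_0}$.

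Let $T$ attain (1), and define $b_s$ by the expansion
$$T(r)=\sum_{s=1}^k b_s\binom{P-1-r}{s-1}.\tag{3}$$
Exactly $\binom{P-1-r}{s-1}$ sets of size $s$ have first element $p_r$. So for every ordering,
$$\sum_{1\le|S|\le k}b_{|S|}\,e_{\mathrm{first}(S)}=\sum_{r=0}^{P-1}T(r)\,e_{p_r}.\tag{4}$$
The right side is at $\ell_1$ distance $E(P,k)$ from $e_{p_0}$. The linear map $e_p\mapsto u_p$ has norm at most $1$ from $\ell_1$. Applying it and taking expectations proves the claim. ∎

### B.2 Proof of Theorem 1(b)

Fix tokens $P+1,\dots,N$ to be the all $-1$ vector, and let $Y\in[-1,1]^{P\times P}$ hold the first $P$ tokens. We view the output at position $N$ as a function of $Y$. Write $\partial_{jl}=\partial/\partial Y_{jl}$, and let $\Omega_S=\det(\partial_{jl})_{j,l\in S}$ for $S\subseteq[P]$.

**Lemma 5.** Every output coordinate $f$ of a $k$-layer satisfies $\Omega_Sf=0$ whenever $|S|>k$.

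*Proof.* By linearity it suffices to treat one scalar unit. It is the derivative at $\tau=0$ of
$$\Phi_\tau(Y)=\log\sum_{p=1}^k\sum_j\exp\big(\hat x_N^\top A_p\hat x_j+\tau V_p\hat x_j\big).$$
The query $\hat x_N$ is fixed. So for each $\tau$ we have $\Phi_\tau(Y)=\Psi(YB)$ for a smooth $\Psi$ and a matrix $B\in\mathbb R^{P\times k}$.

By the chain rule, $\partial_{jl}$ acts as $\sum_{p=1}^k\partial'_{jp}B_{lp}$, where $\partial'$ differentiates $\Psi$. This is the product of a $P\times k$ matrix and a $k\times P$ matrix with commuting entries, so its minors of size above $k$ vanish. Thus $\Omega_S\Phi_\tau=0$ for all $\tau$. Now differentiate in $\tau$. ∎

Let $\Xi$ be a random $P\times P$ matrix with zero diagonal and independent off-diagonal entries uniform on $[-1,0]$.

**Lemma 6.** Let $f$ be as in Lemma 5, with $|f|\le2$. Let $0<\eta\le1$, choose $y_p^0,y_p^1\in[0,\eta]$ for $p\in[P]$, and put
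$$G(z)=\mathbb E\,f\big(\operatorname{diag}(y_1^{z_1},\dots,y_P^{z_P})+\Xi\big),\qquad z\in\{0,1\}^P.$$
For each $R\subseteq[P]$ with $|R|\ge2$ there is a function $G_R(z)$, independent of the coordinates in $R$, such that $|G_R|\le2\,|R|!\,(2\eta)^{|R|}$ and
$$\Delta_SG=\sum_{R\subseteq S,\ |R|\ge2}\Delta_{S\setminus R}\,G_R\qquad\text{whenever }|S|=k+1.\tag{5}$$

*Proof.* Group the permutations in the determinant by the set $R$ of points they move:
$$\Omega_S=\prod_{p\in S}\partial_{pp}+\sum_{R\subseteq S,\ |R|\ge2}\Omega'_R\prod_{p\in S\setminus R}\partial_{pp},\qquad \Omega'_R=\sum_\sigma\operatorname{sgn}(\sigma)\prod_{p\in R}\partial_{p\sigma(p)}.$$
Here $\sigma$ runs over the permutations of $R$ without fixed points. Define
$$G_R=-\int\mathbb E\,(\Omega'_Rf)(\operatorname{diag}(y)+\Xi)\,\prod_{p\in R}dy_p,$$
where $y_p$ runs from $y_p^0$ to $y_p^1$ for $p\in R$, and $y_p=y_p^{z_p}$ otherwise. Average the equation $\Omega_Sf=0$ over $\Xi$ and integrate it over $y_p$ for all $p\in S$. This gives (5).

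Each term of $\Omega'_R$ differentiates once in each of $|R|$ distinct off-diagonal entries. Averaging such an entry over $[-1,0]$ turns its derivative into a difference of endpoint values. So each term has mean at most $2\cdot2^{|R|}$ in absolute value. There are at most $|R|!$ terms, and the domain of integration has volume at most $\eta^{|R|}$. ∎

We now prove the theorem. Part (a) gives the upper bound. Suppose that along a sequence $\beta\to\infty$ there are $k$-layers $F_\beta$ with error at most $\varepsilon<E(P,k)$. Since $E(P,k)\le1$, their coordinates are bounded by $2$.

**Passing to a limit.** For a vector $t$ of $P$ positive integers and large $\beta$, put
$$w^\beta(t)=\mathbb E\,F_\beta\big(\beta^{-1/2}\operatorname{diag}(t)+\Xi\big)\in[-2,2]^P.$$
There are countably many $t$, so a subsequence converges pointwise to some $w$. The limit has two properties.

1. Every mixed difference of $w$ in $k+1$ distinct coordinates vanishes. Indeed, Lemma 6 applies with $\eta=O(\beta^{-1/2})$, and the right side of (5) tends to zero.
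2. If $t$ has distinct entries, then $\|w(t)-e_{\arg\max t}\|_1\le\varepsilon$. Indeed, the largest entry of the input exceeds all others by at least $\beta^{-1/2}$, so $\pi^\beta\to e_{\arg\max t}$ uniformly in $\Xi$.

**Reducing to ranks.** Average $w$ over simultaneous permutations of its input and output coordinates. Both properties are preserved. For distinct entries, $w_p(t)$ now depends only on the set $\{t_1,\dots,t_P\}$ and on the number $r$ of entries above $t_p$.

Fix $\delta>0$. Color each $P$-element set of positive integers by these $P$ values, rounded to accuracy $\delta$. Ramsey's theorem gives an infinite set $Q$ and numbers $T(0),\dots,T(P-1)\in[-2,2]$ such that
$$|w_p(t)-T(r)|\le\delta$$
whenever $t$ has distinct entries in $Q$ and exactly $r$ of them exceed $t_p$. By property 2,
$$|1-T(0)|+\sum_{r\ge1}|T(r)|\le\varepsilon+P\delta.\tag{6}$$

**Bounding the degree.** Fix $0\le r\le P-1-k$. Choose distinct values from $Q$ as follows.

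- Coordinate $1$ switches between a value $\mu$ and a value above all others used.
- Each of the coordinates $2,\dots,k+1$ switches between a value below $\mu$ and a value above $\mu$.
- The other coordinates are fixed, with exactly $r$ of them above $\mu$.

By property 1, the mixed difference of $w_1$ over these $2^{k+1}$ points is zero. Where coordinate $1$ is largest, $w_1$ is within $\delta$ of the constant $T(0)$, whose alternating sum vanishes. At the remaining points, $w_1$ is within $\delta$ of $T(r+i)$, where $i$ counts the switching coordinates above $\mu$. Therefore
$$\Big|\sum_{i=0}^k(-1)^i\binom ki T(r+i)\Big|\le2^{k+1}\delta.$$

Let $\delta\to0$ along a sequence on which $T$ converges. All $k$-th differences of the limit vanish, so it agrees with a polynomial of degree below $k$. Then (6) gives $E(P,k)\le\varepsilon$, a contradiction. ∎

### B.3 Proof of Proposition 2

**Lemma 7.** For integers $1\le t\le n$ there is a polynomial $T$ with only positive real roots such that
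$$\deg T+1\le7\sqrt{nt},\qquad T(0)=1,\qquad\sum_{r=1}^{n-1}|T(r)|\le2^{-t},\qquad T(-n)\le e^{O(\sqrt{nt})}.$$

*Proof.* Let $\nu=\lceil3\sqrt{n/t}\,\rceil$, and define
$$K(r)=\prod_{i=1}^{\nu-1}\Big(1-\frac r{n\sin^2(\pi i/\nu)}\Big),\qquad T(r)=K(r)^{t+1}\prod_{i=1}^{t-1}\Big(1-\frac ri\Big).$$
Then $\deg T+1=(t+1)(\nu-1)+t\le7\sqrt{nt}$.

The polynomial $K$ is the Fejér kernel: $K(n\sin^2\theta)=\big(\frac{\sin\nu\theta}{\nu\sin\theta}\big)^2$. So $0\le K(r)\le t/(9r)$ on $(0,n]$. Also $T$ vanishes at $1,\dots,t-1$. For integers $t\le r\le n$,
$$|T(r)|\le\Big(\frac t{9r}\Big)^{t+1}\frac{r^{t-1}}{(t-1)!}\le\frac{t^2}{9r^2}\Big(\frac e9\Big)^t.$$
Since $\sum_{r\ge t}r^{-2}\le2/t$, the sum of these terms is at most $\frac{2t}9(e/9)^t\le2^{-t}$.

Finally, $\prod_{i<\nu}\sin(\pi i/\nu)=\nu2^{1-\nu}$ gives $K(-n)\le8^{\nu-1}$. Moreover $\prod_{i<t}(1+n/i)\le(2en/t)^t=e^{O(\sqrt{nt})}$. Together these bound $T(-n)$. ∎

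**Part (a).** Let $\deg T<k$ and $\lambda\in\{1,2\}$. The polynomial $i\mapsto T(\lambda i^2)$ has degree below $2k$, so
$$\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}T(\lambda i^2)=0.$$
The central binomial coefficient is the largest, so $|T(0)|\le2\sum_{i=1}^k|T(\lambda i^2)|$. The numbers $i^2$ and $2i^2$, for $1\le i\le k$, are all distinct and below $P$. Averaging over $\lambda$ gives $|T(0)|\le\sum_{r=1}^{P-1}|T(r)|$. Hence the objective in (1) is at least $1$, and $T=0$ attains this value.

**Part (b).** For the upper bound, use Lemma 7 with $n=P$ and $t=\lfloor k^2/(49P)\rfloor$. The case $t=0$ is trivial.

For the lower bound, part (a) lets us assume $2k^2\ge P$. Taking $C\ge3$, we may then assume $E(P,k)\le1/3$. By (2), $E(P,k)>0$. If $T$ attains (1), then $T(z_1+\dots+z_{P-1})$ is within $E(P,k)$ of $\mathrm{NOR}_{P-1}$ and has degree below $P-1$. The Fact gives $k\ge\kappa\sqrt{(P-1)\log(1/E(P,k))}$.

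**Part (c).** The only polynomials allowed in (2) are scalar multiples of $(1-z)^{P-1}$. ∎

### B.4 Proof of Theorem 3

Suppose the error is at most $1/3$. Put $n=P-1$, $j=k+1$ and $\eta=1/(64kP)$. Apply Lemma 6 to $F$, with $(y_p^0,y_p^1)=(0,\eta)$ for $p\le n$ and $y_P^0=y_P^1=\eta/2$. We regard $G$ as a function on $\{0,1\}^n$.

If $z=0$, the largest input entry lies in column $P$. Otherwise it lies in another column. In both cases the maxima inside and outside column $P$ differ by $\eta/2$. Hence
$$|G(z)-\mathrm{NOR}_n(z)|\le\tfrac13+NPe^{-\beta\eta/2}\le\tfrac13+\tfrac1{128}.$$

Let $\mathbb E_s$ denote expectation over independent Bernoulli$(s)$ bits. Put $\phi(s)=\mathbb E_sG$ and $\phi_R(s)=\mathbb E_sG_R$. Every function $h$ on the cube satisfies
$$\frac{d^i}{ds^i}\mathbb E_sh=i!\sum_{|S|=i}\mathbb E_s\Delta_Sh.$$
Summing (5) over $S\subseteq[n]$ therefore gives
$$\phi^{(j)}=\sum_{R\subseteq[n],\ 2\le|R|\le j}\frac{j!}{(j-|R|)!}\,\phi_R^{(j-|R|)}.$$
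Let $\mathcal I$ denote integration from $0$. It follows that
$$\psi=\phi-\sum_R\frac{j!}{(j-|R|)!}\,\mathcal I^{|R|}\phi_R$$
is a polynomial of degree at most $k$.

On $[0,1]$ we have $|\mathcal I^{|R|}\phi_R|\le\max|G_R|/|R|!\le2(2\eta)^{|R|}$. With $u=2\eta jn\le1/16$, this gives
$$|\psi-\phi|\le2\sum_{i\ge2}\binom ni(2\eta j)^i\le2(e^u-1-u)\le2u^2\le\tfrac1{128}.$$
Thus $|\psi(s)-(1-s)^n|<0.35$ on $[0,1]$, and in particular $|\psi-\frac12|\le0.85$. Markov's polynomial inequality gives $|\psi'|\le1.7k^2$ on $[0,1]$. Since $n\ge21k^2$,
$$\tfrac14<1-e^{-3}-0.7\le\psi(0)-\psi(3/n)\le5.1\,k^2/n<\tfrac14,$$
a contradiction. ∎

**Remark (polynomial readouts).** A product of $\ell$ scalar $k$-units is a mixed derivative in $\tau_1,\dots,\tau_\ell$ of a function of $YB$, where $B$ has $k\ell$ columns. So Lemma 5 holds for it with $k\ell$ in place of $k$. The lower bounds of Theorems 1 and 3 therefore apply, with this substitution, to a $k$-layer followed by any polynomial map of degree $\ell$.

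### B.5 Proof of Theorem 4

Write $L=\log(1/\varepsilon)$, so that $L>1$.

**Upper bound.** Put
$$t=\lceil\log_2(2/\varepsilon)\rceil,\qquad \ell=\lfloor k^2/(98Pt)\rfloor,\qquad n=\lceil P/\ell\rceil.$$
For large $C$ we have $\ell\ge1$. Then $k^2/(196Pt)\le\ell$ and $P/\ell\le n\le2P/\ell$, which give
$$49t\le n,\qquad7\ell\sqrt{nt}\le k,\qquad\sqrt{nt}\le20Pt/k.$$

Split the pseudo-keys into $n$ nonempty groups of size at most $\ell$. Repeat Appendix B.1 with one clock per group and the polynomial $T$ of Lemma 7. Let $d=\deg T$, so $d<n$, and let $b_1,\dots,b_{d+1}$ be given by (3) with $n$ in place of $P$. Every set of at most $d+1$ groups contains at most $k$ pseudo-keys.

We first bound $W=\sum_s|b_s|\binom ns$. The roots of $T$ are positive, so the absolute values of the coefficients of $x\mapsto T(nx)$ sum to $T(-n)$. By Newton's formula, $b_{i+1}$ is, up to sign, an $i$-th difference of $T$ at consecutive integers in $[0,n]$. Hence
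$$|b_{i+1}|\le\max_{[0,n]}|T^{(i)}|\le n^{-i}\,i!\binom di\,T(-n).$$
It follows that $W\le n2^d\,T(-n)=e^{O(\sqrt{nt})}$.

Draw sets of groups $S_1,\dots,S_M$ independently, choosing $S$ with probability $|b_{|S|}|/W$. For each ordering of the groups, the vector
$$\frac WM\sum_{h=1}^M\operatorname{sgn}(b_{|S_h|})\,e_{\mathrm{first}(S_h)}\tag{7}$$
has mean (4). By Hoeffding's inequality, a given coordinate deviates by more than $\varepsilon/(2n)$ with probability at most $2\exp(-M\varepsilon^2/(8n^2W^2))$.

Take a union bound over the $n$ coordinates and $n!$ orderings. For some $M=e^{O(\sqrt{nt})}$, there is a sample for which (7) is within $\varepsilon/2+2^{-t}\le\varepsilon$ of $e_{p_0}$ in $\ell_1$, for every ordering. As in Appendix B.1, the layer $\frac WM\sum_h\operatorname{sgn}(b_{|S_h|})\,g_{S_h}$ then has error at most $\varepsilon$. Finally, $\sqrt{nt}=O(PL/k)$.

**Lower bounds.** From now on, $n=P-1$.

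**Lemma 8.** Let $N=2$. Suppose that for every $\beta$, some sum of $M$ $k$-units is within $\varepsilon$ of $\pi^\beta_P$. The units may use fixed masks and position-dependent scores. Then there are sets $J_1,\dots,J_M\subseteq[n]$ of size $k$, and a multilinear polynomial within $\varepsilon$ of $\mathrm{NOR}_n$ each of whose monomials has all its variables in some $J_h$.

*Proof.* Let token $1$ be $(y,0)$ with $y\in(-1,1)^n$, and let token $2$ be the all $-1$ vector. As $\beta\to\infty$, the target converges almost everywhere to the indicator $\chi$ of the negative orthant.

The attention weights of unit $h$ depend on $y$ through at most $k$ linear forms. So they are constant along some subspace $U_h$ of dimension $n-k$. The values are affine in $y$, so $\partial_u^2$ annihilates the unit for every $u\in U_h$. The sum $F$ of the units therefore satisfies
$$\partial_{u_1}^2\cdots\partial_{u_M}^2F=0\qquad\text{for all }u_1\in U_1,\dots,u_M\in U_M.\tag{8}$$
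In the sense of distributions, such an equation passes to the limit when the directions converge and the functions converge weak-\* in $L^\infty$. This is because the corresponding derivatives of a test function converge in $L^1$.

*First limit.* Let $\beta\to\infty$ along a sequence on which all the subspaces converge and the bounded functions $F$ converge weak-\*. The limit $F^*$ satisfies $\|F^*-\chi\|_\infty\le\varepsilon$. It also satisfies (8) for the limit subspaces, which we again call $U_h$.

*Second limit.* By row reduction, exactly $n-k$ indices occur as the last nonzero coordinate of a vector in $U_h$. Let $J_h$ consist of the other $k$ indices.

Put $\Lambda=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^n)$ and let $\lambda\downarrow0$. The functions $F^*(\Lambda y)$ are within $\varepsilon$ of $\chi$ on domains that exhaust $\mathbb R^n$. There they satisfy (8) for the subspaces $\Lambda^{-1}U_h$. If $u\in U_h$ has last nonzero coordinate $p$, then $\lambda^p\Lambda^{-1}u\to u_pe_p$. Extend these functions by zero and take a weak-\* limit $F^{**}$ along a subsequence. Then $\|F^{**}-\chi\|_\infty\le\varepsilon$ on $\mathbb R^n$, and
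$$\partial_{p_1}^2\cdots\partial_{p_M}^2F^{**}=0\qquad\text{whenever }p_h\notin J_h\text{ for all }h.\tag{9}$$

*The polynomial.* Convolve $F^{**}$ with a smooth probability density supported in $(-1,1)^n$. The result $f$ satisfies (9), has bounded derivatives of all orders, and is within $\varepsilon$ of $\chi$ on $\{\pm1\}^n$.

Suppose $S$ lies in no $J_h$. Choosing $p_h\in S\setminus J_h$ in (9) and differentiating further gives $\prod_{p\in S}\partial_p^{2M}f=0$. A bounded function on $\mathbb R$ whose $2M$-th derivative vanishes is constant. Applying this in one coordinate at a time gives $\prod_{p\in S}\partial_pf=0$.

The coefficient of $\prod_{p\in S}z_p$ in the multilinear interpolant of $z\mapsto f(2z-\mathbf 1)$ is an integral of this derivative, so it is zero. This interpolant is the required polynomial. ∎

**Part (a).** If $M$ is finite, Lemma 8 gives a polynomial of degree at most $k<n$ within $\varepsilon$ of $\mathrm{NOR}_n$. The Fact forces $k\ge\kappa\sqrt{nL}$, which fails when $c\le\kappa/2$.

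**Part (b).** Put $\rho=k/n\le3/4$. Keep a uniformly random set $S$ of $s$ variables and set the others to zero. The restricted polynomial is within $\varepsilon$ of $\mathrm{NOR}_s$ and has degree at most $\max_h|J_h\cap S|$. If this accuracy requires degree at least $d$, a union bound gives
$$1\le M\binom sd\rho^d.\tag{10}$$
We may take $C\ge1$, so $k^2\ge PL$. This ensures $s\le n$ in both cases below.

*Case $\rho\le\kappa/12$.* Take $s=\lfloor\kappa^2L/(36\rho^2)\rfloor$. Then $s\ge\kappa^2L/(72\rho^2)\ge2L$, so the Fact allows $d=\lceil\kappa\sqrt{sL}\,\rceil$. We have $s\rho/d\le1/6$ and $d\ge\kappa^2L/(9\rho)$. Since $\binom sd\rho^d\le(es\rho/d)^d\le2^{-d}$, inequality (10) gives $M\ge2^{\kappa^2L/(9\rho)}$.

*Case $\rho>\kappa/12$.* Take $s=\max\{1,\lfloor\kappa^2L\rfloor\}$. Degree $d=s$ is required, by the Fact when $s\le\kappa^2L$, and because $\varepsilon<1/2$ when $s=1$. So (10) gives $M\ge(4/3)^{\kappa^2L/2}$. In this case $P/k<24/\kappa$.

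In both cases $M\ge e^{cPL/k}$ for an absolute constant $c>0$. ∎
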